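\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Unrestricted optimal designs for strongly correlated Ornstein--Uhlenbeck sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal designs for the Ornstein--Uhlenbeck sheet are known among grids and among monotonic sets. We optimize over all $N$-point subsets of a rectangle when the correlation is strong, and obtain sharp constants for four standard criteria. For the trend, the optimal design consists of the four vertices and of points which, for large $N$, gather on an inscribed hexagon. For the covariance parameters, the best normalized determinant is exactly $\lfloor (N-1)^2/3\rfloor$. The integrated prediction error is asymptotically minimized by varying one variable at a time. The entropy is asymptotically maximized by a random Latin hypercube, with a constant that comes from counting spanning trees. For large $N$, grids are optimal under none of the four criteria.
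\end{abstract}

\section{Introduction}

Methane measurements in the troposphere are taken at chosen values of temperature and of an environmental variable such as pressure, and their errors are correlated in both. As a benchmark for planning such measurements, Baran, Sikolya and Stehl\'\i k (2015) studied the model
\begin{equation}
Y(s,t)=\theta+\varepsilon(s,t),\qquad
\mathsf E\,\varepsilon(s,t)\varepsilon(s',t')=\sigma^2\exp\big(-\alpha|s-s'|-\beta|t-t'|\big),
\end{equation}
where $\varepsilon$ is a centred Gaussian field, the Ornstein--Uhlenbeck (OU) sheet. We take $\sigma=1$ as known and rescale the design space to $\mathcal X=[0,1]^2$. A design $\xi$ is any set of $N$ distinct points of $\mathcal X$.

On an interval, equidistant points are optimal both for the trend (Kise\v{l}\'ak and Stehl\'\i k, 2008) and for prediction (Baldi Antognini and Zagoraiou, 2010). The planar results we know of concern two classes on which the covariance matrix has an explicit inverse. Monotonic sets were treated by Baran, Sikolya and Stehl\'\i k (2013) and by Baran and Stehl\'\i k (2015), who left the comparison with globally optimal designs for later work. Among grids, the equidistant one is best for the trend, for the integrated mean squared prediction error (IMSPE) and for entropy (Baran, Sikolya and Stehl\'\i k, 2015). It also minimizes the largest prediction error (Dasgupta et al., 2021).

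Our question comes from the first column of Table 1 in Baran, Sikolya and Stehl\'\i k (2015). There $N=64$ and the rescaled parameters are about $0.20$ and $0.43$, so the whole region lies within one correlation length. The grid carries more information on $\theta$ than the best monotonic set ($1.3328$ against $1.3118$), but has far lower entropy ($-51.15$ against $-33.04$). Neither class is therefore best for both purposes. Which designs are optimal under strong correlation if no shape is prescribed? We put
\begin{equation}
\alpha=ha,\qquad \beta=hb,\qquad a\ge b>0\ \text{fixed},\qquad h\to0,
\end{equation}
and answer this for the trend, the covariance parameters, IMSPE and entropy.

The opposite limit of weak correlation leads to maximin distance designs (Johnson et al., 1990). Strong correlation was studied on an interval by Dette et al.\ (2008) and for smooth fields by Lim et al.\ (2002). Barthelm\'e and Usevich (2021) expanded kernel determinants in this limit for a fixed point set. In our case the sheet becomes, to first order, a sum of two Brownian motions, and a design becomes an electrical network made of two wires soldered together at $N$ places. Resistances and spanning trees play a similar role for block designs (Bailey and Cameron, 2009). All proofs are in the Appendix.

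\section{Designs for the strongly correlated OU sheet with constant trend}

Let $C$ be the covariance matrix of the observations. Suprema and infima over $\xi$ run over all $N$-point designs, and constants may depend on $a$ and $b$.

\subsection{D-optimality}

\subsubsection{Estimation of the trend}

The Fisher information on $\theta$ is $M_\theta(\xi)=\mathbf 1^\top C^{-1}\mathbf 1$. Observing all of $\mathcal X$ gives $M_\infty=(1+\alpha/2)(1+\beta/2)$, so we minimize the loss $\Delta(\xi):=M_\infty-M_\theta(\xi)$.

For fixed $N$, a \emph{limit design} is the limit in $\mathcal X^N$, along some sequence $h\to0$, of designs $\xi_h$ with $\Delta(\xi_h)\le\inf_\xi\Delta(\xi)+o(h^4)$. Limit designs exist by compactness. Put $\tau:=b/(2a)$, and let $\mathcal H$ be the hexagon with vertices
\[
(0,\tfrac12),\quad(\tau,0),\quad(1-\tau,0),\quad(1,\tfrac12),\quad(1-\tau,1),\quad(\tau,1).
\]

\begin{thm}\label{trend}
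Let $c:=a-b+2^{1/3}b$. For all sufficiently large $N$, the following limit exists and satisfies
\begin{equation}\label{trendconst}
\lim_{h\to0}h^{-3}\inf_\xi\Delta(\xi)=\frac{c^3}{24N^2}\big(1+O(1/N)\big).
\end{equation}
Every limit design consists of the four vertices of $\mathcal X$ and $N-4$ points with distinct abscissae in $(0,1)$. As $N\to\infty$, the empirical distributions of limit designs converge weakly. The limit spreads mass $2^{1/3}b/c$ uniformly over the four slanted sides of $\mathcal H$, and mass $(a-b)/c$ uniformly over its two horizontal sides.
\end{thm}

\begin{rem}
For $a=b$ the hexagon is the diamond joining the midpoints of the sides. Three orders of $h$ produce this shape. The order $h^2$ forces the vertices into the design. The order $h^3$ favours interior points, because each of them samples both variables. The order $h^4$ then pushes these points as close to the boundary as their evenly spread projections allow.
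\end{rem}

\subsubsection{Estimation of the covariance parameters}

The Fisher information matrix $M_r$ on $(\alpha,\beta)$ has entries $\frac12\tr(C^{-1}\partial_iC\,C^{-1}\partial_jC)$, $i,j\in\{\alpha,\beta\}$. We use the normalized criterion $D(\xi):=4\alpha^2\beta^2\det M_r$.

A design \emph{of type $(n_1,n_2,n_3)$} consists of the origin, $n_1$ further points $(s_i,0)$, $n_2$ further points $(0,t_j)$, and any $n_3$ of the points $(s_i,t_j)$.

\begin{thm}\label{cov}
For every $N\ge4$,
\[
\lim_{h\to0}\ \sup_\xi D(\xi)=\big\lfloor (N-1)^2/3\big\rfloor .
\]
A fixed design of type $(n_1,n_2,n_3)$ satisfies $D\to n_1n_2+n_1n_3+n_2n_3$. It therefore attains the optimum if $n_1,n_2,n_3$ differ by at most one.
\end{thm}

\begin{rem}
Each contrast of such a design measures $\ln\alpha$, $\ln\beta$ or their sum. Using the three kinds equally often is the classical solution for weighing two objects on a spring balance (Mood, 1946). Since $1\le M_\theta\le M_\infty\to1$, the same designs are D-optimal in the limit for all three parameters $(\theta,\alpha,\beta)$.
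\end{rem}

\subsection{Optimality under the IMSPE criterion}

Let $\imspe(\xi)$ be the integral over $\mathcal X$ of the mean squared error of the best linear unbiased predictor. In this subsection and the next, $N$ may grow together with $1/h$.

\begin{thm}\label{imspe}
If $N\to\infty$ and $h\ln^2N\to0$, then
\[
\inf_\xi\imspe(\xi)\sim\frac{(\sqrt\alpha+\sqrt\beta)^2}{3N}.
\]
This is attained by equidistant points on the sides $t=0$ and $s=0$, allocated in the ratio $\sqrt\alpha:\sqrt\beta$, together with a sparse grid of $o(N)$ points. The sparse grid can be omitted if $hN\to0$.
\end{thm}

Thus, in contrast with Theorem \ref{trend}, nothing is gained to leading order from points that sample both variables at once.

\subsection{Optimality under the entropy criterion}

The entropy of the observations is $\ent(\xi)=\frac N2(1+\ln2\pi)+\frac12\ln\det C$. Define
\begin{equation}\label{Lambda}
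\Lambda(a,b):=\frac14\max_{\substack{x,y>0\\x+y=1}}\frac{(1+x)^{1+x}(1+y)^{1+y}}{x^{2x}y^{2y}}\,a^xb^y .
\end{equation}
This function is homogeneous of degree one, and $\Lambda(1,1)=27/8$.

\begin{thm}\label{entropy}
If $N\to\infty$ and $h\ln^2N\to0$, then
\[
\sup_\xi\ent(\xi)=\frac N2(1+\ln2\pi)+\frac{N-1}2\ln\frac{2\Lambda(\alpha,\beta)}N+o(N).
\]
The same expansion holds in probability for the Latin hypercube $\big\{\big(\frac i{N-1},\frac{\pi(i)}{N-1}\big)\big\}$, where $\pi$ is a uniform random permutation of $\{0,\dots,N-1\}$.
\end{thm}

\begin{rem}
The number $27/8$ is the largest exponential growth rate of the number of spanning trees of $4$-regular graphs (McKay, 1983). That result covers Latin hypercubes with $a=b$ in the limiting additive model. Lemma \ref{trees} extends it to the arbitrary spacings and unequal parameters needed here.
\end{rem}

\section{Comparisons with grids and monotonic sets}

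Let $\alpha=\beta=h\to0$. For an equidistant $n\times m$ grid, the formulae of Baran, Sikolya and Stehl\'\i k (2015) give
\begin{gather*}
\Delta\sim\frac{h^3}{24}\Big(\frac1{(n-1)^2}+\frac1{(m-1)^2}\Big),\qquad D\to(n-1)(m-1)(n+m-1),\\
\imspe\sim\frac h3\Big(\frac1{n-1}+\frac1{m-1}\Big),\qquad \det C\asymp h^{2nm-n-m}.
\end{gather*}
For a monotonic set with increments $(d_i,\delta_i)$, the formulae of Baran and Stehl\'\i k (2015) give $M_\theta\le1+h$ and $\det C\le(4h/(N-1))^{N-1}$. They also give $D\to\sum_{i<j}(p_i-p_j)^2$, where $p_i=d_i/(d_i+\delta_i)$. After a reflection, the design on two sides in Theorem \ref{imspe} is a limit of monotonic sets. The best values in each class, with $h\to0$ first and then $N\to\infty$, are as follows.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
criterion&grids&monotonic sets&all designs\\\hline
$\Delta$ (minimized)&$h^3/(12N)$&$h^2/4$&$h^3/(12N^2)$\\
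$D$ (maximized)&$N^2/4$&$N^2/4$&$N^2/3$\\
IMSPE (minimized)&$2h/(3\sqrt N)$&$4h/(3N)$&$4h/(3N)$\\
$(\det C)^{1/(N-1)}$ (maximized)&$o(h)$&$4h/N$&$27h/(4N)$\\\hline
\end{tabular}
\end{center}

The first and last rows account for the reversal described in the Introduction. A monotonic set misses two vertices, which is costly for the trend. A grid spends $(n-1)(m-1)$ observations on mixed differences of variance $O(h^2)$, which is costly for entropy.

\section{Conclusions}

Among grids a single design serves the trend, IMSPE and entropy at once. Without that restriction, and under strong correlation, the three criteria lead to a hexagon, a pair of sides and a random Latin hypercube. All our results require $h\to0$, and Theorem \ref{trend} is proved only for the stated order of limits. We make no claim of optimality for fixed $(\alpha,\beta)$ or for the Arrhenius trend.

\appendix
\section{Appendix}

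\subsection{Auxiliary facts}

For a kernel $H$ and a signed measure $\rho$, write $H[\rho]:=\iint H\,\dd\rho\,\dd\rho$. Inequalities between kernels refer to these quadratic forms, and are preserved by taking the tensor product with a positive semidefinite kernel.

Let $k_\alpha(s,s')={\rm e}^{-\alpha|s-s'|}$ and $K=k_\alpha\otimes k_\beta$. The reproducing kernel norm of $k_\alpha$ is
\begin{equation}\label{norm}
\|\phi\|_\alpha^2=\phi(0)^2+\frac1{2\alpha}\int_0^1(\phi'+\alpha\phi)^2 .
\end{equation}
Dropping the term $\alpha\phi$ gives the norm of the kernel $1+2\alpha\min(s,s')$. Since $|\phi|\le\|\phi\|_\alpha$, the two norms differ by at most $\sqrt{\alpha/2}\,\|\phi\|_\alpha$. Hence
\begin{equation}\label{compare}
\big(1-O(\sqrt h)\big)\widetilde K\le K\le\big(1+O(\sqrt h)\big)\widetilde K,
\end{equation}
where $\widetilde K$ is the covariance of
\begin{equation}\label{tilde}
Z+\sqrt{2h}\,\big(W_1(as)+W_2(bt)\big)+2h\sqrt{ab}\;\mathcal W(s,t).
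\end{equation}
Here $Z$ is standard normal, $W_1$ and $W_2$ are Brownian motions, $\mathcal W$ is a Brownian sheet, and all are independent.

We also use the L\'evy--Ciesielski expansion $\mathcal W=\sum_{i,j\ge0}\mathcal W_{ij}$. Its terms are independent. The field $\mathcal W_{ij}$ has rank at most $2^{i+j}$ and variance at most $2^{-i-j}$, and it is a linear function of the values of $\mathcal W$ on the grid with meshes $2^{-i}$ and $2^{-j}$.

\subsection{Proof of Theorem \ref{trend}}

\emph{Step 1: expansion of the loss.}
We pass to a quadrature problem, as in Sacks and Ylvisaker (1966). The measure $\nu_\alpha=\frac12(\delta_0+\delta_1+\alpha\,\dd s)$ satisfies $\int k_\alpha(s,\cdot)\,\dd\nu_\alpha=1$ on $[0,1]$. With $\nu=\nu_\alpha\otimes\nu_\beta$ it follows that
\begin{equation}\label{quad}
\Delta(\xi)=\min\{K[\nu-\lambda]:\ \lambda\text{ a signed measure on }\xi\}.
\end{equation}
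Conditioning on the two endpoints splits $k_\alpha$ into the positive semidefinite kernels
\begin{align*}
k^0_\alpha&=\frac{1+{\rm e}^{-\alpha}}2\,\frac{\cosh\alpha(s-\frac12)\cosh\alpha(s'-\frac12)}{\cosh^2(\alpha/2)}=1-\frac\alpha2+O(\alpha^2),\\
k^1_\alpha&=\frac{1-{\rm e}^{-\alpha}}2\,\frac{\sinh\alpha(s-\frac12)\sinh\alpha(s'-\frac12)}{\sinh^2(\alpha/2)}=2\alpha\,l+O(\alpha^2),\\
k^2_\alpha&=\frac{2\sinh(\alpha s)\sinh\alpha(1-s')}{\sinh\alpha}=2\alpha\,g+O(\alpha^3)\qquad(s\le s'),
\end{align*}
where $l=(s-\frac12)(s'-\frac12)$ and $g=\min(s,s')-ss'$.

Let $\kappa$ be the sum of the five products $k^i_\alpha\otimes k^j_\beta$ with $\max(i,j)=2$. Then $\kappa\le K$, and $\kappa$ vanishes when one of its arguments is a vertex of $\mathcal X$. The other four products have rank one. If $\xi$ contains the vertices, the vertex weights in \eqref{quad} can be chosen to annihilate all four.

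For a signed measure $\mu$ on $\mathcal X$, let $u$ and $v$ be its marginals restricted to $(0,1)$, and put
\[
Q(\mu):=a\,g[a\,\dd s-u]+b\,g[b\,\dd t-v],\qquad
\mathcal E(\mu):=(g\otimes g+g\otimes l+l\otimes g)[\mu].
\]
Apart from its atoms at the vertices, $\nu$ has mass $O(h)$. So for $\mu$ of bounded total variation,
\[
(k_\alpha^2\otimes k_\beta^0)\big[\nu-\tfrac h2\mu\big]
=\tfrac12h^3a\big(1-\tfrac\beta2\big)\,g\big[a\big(1+\tfrac\beta2\big)\dd s-u\big]+O(h^5),
\]
and similarly for $k^0_\alpha\otimes k^2_\beta$. The part of $\nu$ on the sides of $\mathcal X$ does not contribute to the other three products, because $k^2$ vanishes at the endpoints and $k^1$ is odd about $1/2$. Therefore
\begin{equation}\label{expansion}
\kappa\big[\nu-\tfrac h2\mu\big]=\tfrac12h^3Q(\mu)+h^4\big(Q_1(\mu)+ab\,\mathcal E(\mu)\big)+O(h^5).
\end{equation}
Here $Q_1$ is a fixed linear combination of $g[a\,\dd s-u]$, $\int s(1-s)(a\,\dd s-\dd u)$ and their analogues for $v$.

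Let $n=N-4$, and let $Q^*$ be the infimum of $Q$ over measures carried by at most $n$ points other than the vertices. By \eqref{expansion},
\[
\limsup_{h\to0}h^{-3}\inf_\xi\Delta(\xi)\le Q^*/2 .
\]

\emph{Step 2: passage to the limit.}
Let $\xi_h$ converge to a limit design $\xi_0$, and let $\lambda_h$ be the optimal weights in \eqref{quad}. For every $\Phi$ in the reproducing kernel space of $K$,
\begin{equation}\label{test}
\Big(\int\Phi\,\dd(\nu-\lambda_h)\Big)^2\le\Delta(\xi_h)\,\|\Phi\|^2,\qquad \Delta(\xi_h)=O(h^3).
\end{equation}
First let $\Phi=\phi(s)\psi(t)$ be a smooth bump which equals $1$ near a vertex and vanishes near all other points of $\xi_0$ and the other vertices. By \eqref{norm}, $\|\Phi\|^2=O(h^{-2})$. So the total weight of the points tending to this vertex converges to $1/4$. In particular, $\xi_0$ contains every vertex.

Next let $\Phi=\phi(s)+\psi(t)$, where $\phi$ and $\psi$ are smooth, vanish near $0$ and $1$, and are constant near each coordinate of $\xi_0$. Then
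\[
2h\|\Phi\|^2\to a^{-1}\!\int\phi'^2+b^{-1}\!\int\psi'^2 .
\]
Move the atoms of $2\lambda_h/h$ to their limit positions. For small $h$ this does not change the integral of $\Phi$. By \eqref{test}, the marginals of the moved measures on $(0,1)$ are bounded, so they converge along a subsequence. The range of a linear map between finite-dimensional spaces is closed. Hence the limits are the marginals of a signed measure $\mu$ on the non-vertex points of $\xi_0$.

The admissible $\phi$ and $\psi$ are dense in $H^1_0$, and $g[\rho]=\sup_\phi(\int\phi\,\dd\rho)^2/\int\phi'^2$. So \eqref{test} gives $Q(\mu)\le\liminf2h^{-3}\Delta(\xi_h)$. Consequently $h^{-3}\inf\Delta\to Q^*/2$, and $\mu$ attains $Q^*$.

\emph{Step 3: the minimizers of $Q$.}
In the variable $x=as$ we have
\[
a\,g[a\,\dd s-u]=\int_0^a(U(x)-x)^2\,\dd x,
\]
where $U$ is the distribution function of $u$ plus the best additive constant. Let $u_1,\dots,u_p$ be the nonzero jumps of $U$, at $x_1<\dots<x_p$.

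All atoms on the vertical line through $x_i$ can be moved together without changing $v$. The derivative of the integral in $x_i$ is $u_i\big(2x_i-U(x_i-)-U(x_i+)\big)$. At a minimum, therefore, $u_i>0$ and $x_i$ is the midpoint of the \emph{cell} $[U(x_i-),U(x_i+)]$. With the margins $e_0=U(0)$ and $e_1=a-U(a)$, the integral equals
\[
\tfrac1{12}\sum_{i=1}^pu_i^3+\tfrac13(e_0^3+e_1^3).
\]
Translating all cells together shows that $e_0^2=e_1^2$ and $u_0:=e_0+e_1\ge0$. So the last term equals $u_0^3/12$, and $e_0=e_1$ if $u_0>0$. The same holds for $v$, and hence
\begin{equation}\label{cubes}
12\,Q(\mu)=\sum_{i=0}^pu_i^3+\sum_{j=0}^qv_j^3,\qquad\sum_{i=0}^pu_i=a,\qquad\sum_{j=0}^qv_j=b .
\end{equation}

Form a graph whose nodes are the interior vertical and horizontal lines through the atoms, together with a root representing all four sides of $\mathcal X$. Each atom is an edge joining its two lines. In a component without the root, the vertical and the horizontal lines have the same total mass. Call the nonzero jumps of such a component, if there are any, a \emph{group}. If there are $m$ groups, then $n\ge p+q-m$. Equality requires a forest with $n$ edges and no line of zero mass.

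Put $(\gamma_1,\gamma_2)=(1,2^{1/3}-1)$ if $a>b$, and $\gamma_1=\gamma_2=2^{-2/3}$ if $a=b$. In both cases $\gamma_1+\gamma_2=2^{1/3}$ and $\gamma_1a+\gamma_2b=c$. Measure the $u_i$ and $v_j$ in units of $\omega=c/n$, and let
\[
P_\gamma(z):=z^3-3\gamma z+2\gamma^{3/2}=(z-\sqrt\gamma)^2(z+2\sqrt\gamma).
\]
By \eqref{cubes}, the quantity $X:=12Q(\mu)/\omega^3-n+2\gamma_1^{3/2}+2\gamma_2^{3/2}$ is the sum of the following nonnegative terms:
\begin{itemize}
\item $2(n-p-q+m)$, $P_{\gamma_1}(u_0)$ and $P_{\gamma_2}(v_0)$;
\item $P_{\gamma_1}(u_i)+2-2\gamma_1^{3/2}$ for each ungrouped $u_i$, $i\ge1$;
\item $P_{\gamma_2}(v_j)+2-2\gamma_2^{3/2}\ge1$ for each ungrouped $v_j$, $j\ge1$;
\item for each group with $p'$ vertical lines, $q'$ horizontal lines and mass $z$,
\[
\sum u_i^3+\sum v_j^3-3\cdot2^{1/3}z+2(p'+q'-1).
\]
\end{itemize}
In the last expression the cubes add up to at least $z^3(p'^{-2}+q'^{-2})$. Minimizing over $z$ bounds the expression below by
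\[
2(p'+q'-1)-2\sqrt{2/(p'^{-2}+q'^{-2})}\ \ge\ p'+q'-2 .
\]
For $p'=q'=1$ it equals $2P_{2^{-2/3}}(z)$.

Now compare with the following measure. Take $u_0=\sqrt{\gamma_1}$ and $v_0=\sqrt{\gamma_2}$. Take $\lfloor2^{1/3}b/\omega\rfloor$ interior atoms of equal mass, and put the remaining atoms, again of equal mass, on the side $t=0$. Choose the masses to satisfy the constraints in \eqref{cubes}, and place the atoms at the midpoints of their cells. The two masses are $2^{-1/3}+O(1/n)$ and $1+O(1/n)$, so this measure has $X=O(1/n)$.

A minimizer therefore has $0\le X\le O(1/n)$, which proves \eqref{trendconst}. For large $n$ it also follows that $n=p+q-m$, that every $v_j$ with $j\ge1$ is grouped, and that all groups have $p'=q'=1$. So $\mu$ has exactly $n$ atoms, with distinct abscissae in $(0,1)$, and they are of two kinds:
\begin{itemize}
\item interior atoms with distinct ordinates, of mass $(2^{-1/3}+o(1))\omega$;
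\item if $a>b$, atoms on the horizontal sides, of mass $(1+o(1))\omega$.
\end{itemize}
These estimates are uniform. In each direction the two margins are equal, positive and $O(\omega)$.

Call $\widetilde\mu$ a \emph{rearrangement} of $\mu$ if it arises by permuting the cells in each direction, and by moving atoms of the second kind between the two horizontal sides. Rearrangement preserves both parts of $Q$. It also preserves $Q_1$, since the error of the midpoint rule for a quadratic polynomial depends only on the cell lengths.

\emph{Step 4: the fourth order.}
The $N$ points of $\xi_0$ are now known to be distinct, and we may write $\lambda_h=\frac h2\mu_h+\lambda_h'$. The $n$ atoms of $\mu_h$ converge to those of $\mu$, and so do their masses, because the abscissae are distinct. The measure $\lambda'_h$ has four atoms, at distances $d_1,\dots,d_4\to0$ from the vertices, with weights tending to $1/4$.

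Evaluate the five parts of $\kappa$ with one argument at the $j$th of these four atoms. The sum $k^2_\alpha\otimes k^0_\beta+k^0_\alpha\otimes k^2_\beta$ is nonnegative and $O(hd_j)$, and on the diagonal it is at least a constant times $hd_j$. The other three parts are $O(h^2d_j)$. Away from the vertices, $\nu-\frac h2\mu_h$ has total variation $O(h)$. Hence, for some $c_1>0$ and small $h$,
\[
\Delta(\xi_h)\ge\kappa[\nu-\lambda_h]\ge\kappa\big[\nu-\tfrac h2\mu_h\big]+\big(c_1h-O(h^2)\big)\sum_jd_j\ge\kappa\big[\nu-\tfrac h2\mu_h\big].
\]
Since $Q(\mu_h)\ge Q^*$, formula \eqref{expansion} gives
\[
\Delta(\xi_h)\ge\tfrac12h^3Q^*+h^4\big(Q_1(\mu)+ab\,\mathcal E(\mu)\big)+o(h^4).
\]
The design formed by the vertices and a rearrangement $\widetilde\mu$ satisfies the reverse inequality with $\mathcal E(\widetilde\mu)$ in place of $\mathcal E(\mu)$. Thus $\mathcal E(\mu)\le\mathcal E(\widetilde\mu)$ for every rearrangement.

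\emph{Step 5: the hexagon.}
Let $\mathcal M$ be the convex set of nonnegative measures on $\mathcal X$ whose first marginal is $a\,\dd s$ and whose second marginal equals $b\,\dd t$ on $(0,1)$. Let $\mu_{\mathcal H}\in\mathcal M$ spread mass $b$ uniformly over the slanted sides of $\mathcal H$, and mass $a-b$ over its horizontal sides. We claim that it is the only minimizer of $\mathcal E$ on $\mathcal M$.

Write $\bar s=\min(s,1-s)$. The even part of $g$ under $s\mapsto1-s$ is $\frac12\min(\bar s,\bar s')$. The odd part of $g$ and the odd kernel $l$ are positive semidefinite. So for $\rho\in\mathcal M$,
\[
\mathcal E(\rho)\ge\frac14\int_0^{1/2}\!\!\int_0^{1/2}\rho(\bar s>x,\ \bar t>y)^2\,\dd x\,\dd y,
\]
with equality if $\rho$ is invariant under both reflections. By the Fr\'echet bound,
\[
\rho(\bar s>x,\ \bar t>y)\ge\big(\rho(\bar t>y)-\rho(\bar s\le x)\big)_+=(b-2by-2ax)_+ .
\]
Both inequalities are equalities for $\mu_{\mathcal H}$, so it is a minimizer.

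If $\rho$ is another minimizer, convexity gives $\mathcal E(\rho-\mu_{\mathcal H})=0$. The term $g\otimes g$ shows that the two measures agree on the open square. The term $g\otimes l$ and the first marginal then determine the difference and the sum of the parts on the two horizontal sides. This proves the claim.

Now let $n\to\infty$. All weak limit points of the measures $\mu$ lie in $\mathcal M$. Rearrange $\mu$ as follows. Label the interior atoms alternately ``left'' and ``right'' in the order of their ordinates. Stack their cells inwards from the corresponding end of $[0,a]$, in increasing order of $|t-\frac12|$. Put the remaining atoms in between, alternately on the two horizontal sides. An interior atom then satisfies $a\bar s=b|t-\frac12|+o(1)$, and these rearrangements converge to $\mu_{\mathcal H}$.

The functional $\mathcal E$ is weakly continuous, so Step 4 and the claim give $\mu\to\mu_{\mathcal H}$. The interior atoms converge to the slanted part, since their second marginal tends to $b\,\dd t$. Dividing by the atom masses from Step 3 gives the stated limit of the empirical distributions. \hfill$\square$

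\subsection{Proof of Theorem \ref{cov}}

Let $\rho$ be a signed measure on $[0,1]$ of total mass $\rho_0$, and put $\phi=\int k_\alpha(\cdot,s)\,\dd\rho(s)$ on $\mathbb R$. We have $k_\alpha[\nu_\alpha]=1+\alpha/2$ and $k_\alpha[\delta_s-\nu_\alpha]=\alpha/2$. The Cauchy--Schwarz inequality therefore gives
\[
\rho_0^2\le(1+\alpha/2)\,k_\alpha[\rho],\qquad(\phi(s)-\rho_0)^2\le\tfrac\alpha2\,k_\alpha[\rho]\quad(0\le s\le1).
\]
By the first inequality, $k'_\alpha:=k_\alpha-c_\alpha$ is positive semidefinite for the constant $c_\alpha=(1+\alpha/2)^{-1}$. Further, $k_\alpha-\alpha\partial_\alpha k_\alpha=(1+\alpha|s-s'|)k_\alpha$ is $\alpha$ times the convolution square of $k_\alpha$. So the second inequality yields
\[
(k_\alpha-\alpha\partial_\alpha k_\alpha)[\rho]=\frac{\phi(0)^2+\phi(1)^2}2+\alpha\int_0^1\phi^2=\rho_0^2+O(\sqrt\alpha)\,k_\alpha[\rho].
\]
Thus $\alpha\partial_\alpha k_\alpha-k_\alpha'$ lies between $\pm O(\sqrt\alpha)\,k_\alpha$.

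Let $C_0,\dots,C_3$ be the matrices of the kernels $c_\alpha c_\beta$, $k'_\alpha c_\beta$, $c_\alpha k'_\beta$ and $k'_\alpha\otimes k'_\beta$ on $\xi$. The matrices $E_i=C^{-1/2}C_iC^{-1/2}$ are positive semidefinite with sum $I$. Uniformly in $\xi$,
\begin{align*}
A&:=C^{-1/2}(\alpha\partial_\alpha C)C^{-1/2}=E_1+E_3+O(\sqrt h),\\
B&:=C^{-1/2}(\beta\partial_\beta C)C^{-1/2}=E_2+E_3+O(\sqrt h),
\end{align*}
and $D=\tr A^2\,\tr B^2-(\tr AB)^2$.

The matrix $E_0$ has rank one and trace $M_\theta/M_\infty\to1$. Hence every limit point of $(A,B)$, even with $\xi$ depending on $h$, acts on a space of dimension $n=N-1$. On that space $0\le A,B\le I$ and $A+B\ge I$.

For such a pair put $x=\tr A$ and $y=\tr B$. From $\tr(I-A)(I-B)\ge0$ we get $\tr AB\ge x+y-n\ge0$. Also $\tr A^2\le\chi(x):=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2$, and likewise for $B$. So the limit of $D$ is at most
\[
\chi(x)\chi(y)-(x+y-n)^2 .
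\]
If $\min(x,y)<1$, this is at most $n\le\lfloor n^2/3\rfloor$. On $[1,n]^2$ it is convex in each variable between consecutive integers, so its maximum is attained at an integer point. There it equals the integer $xy-(x+y-n)^2$, which is at most $n^2/3$. This proves the upper bound.

For a design of type $(n_1,n_2,n_3)$, use as a basis the four blocks
\begin{gather*}
Y(0,0),\qquad h^{-1/2}\big(Y(s_i,0)-Y(0,0)\big),\qquad h^{-1/2}\big(Y(0,t_j)-Y(0,0)\big),\\
h^{-1}\big(Y(s_i,t_j)-Y(s_i,0)-Y(0,t_j)+Y(0,0)\big).
\end{gather*}
We have $k'_\alpha=\alpha(\frac12-|s-s'|)+O(\alpha^2)$. In this basis $C_0,\dots,C_3$ therefore converge to matrices supported on the four respective diagonal blocks. The limiting blocks have entries $1$, $2a\min(s,s')$, $2b\min(t,t')$ and $4ab\min(s,s')\min(t,t')$, so they are positive definite. It follows that $\tr A^2\to n_1+n_3$, $\tr B^2\to n_2+n_3$ and $\tr AB\to n_3$.

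For $n\ge3$ a balanced type exists, because choosing $n_3$ as the smallest of the three numbers ensures $n_3\le n_1n_2$. \hfill$\square$

\subsection{Proof of Theorem \ref{imspe}}

\begin{lem}\label{calib}
Let $f\ge0$ be continuous and piecewise quadratic on $[0,\ell]$, with $f(0)=f(\ell)=0$. Suppose that $f'$ has only upward jumps, and that on each piece
\[
w:=-f''/2>0,\qquad0\le1-f'^2\le4wf .
\]
Then $\int_0^\ell f\cdot\int_0^\ell w\ge\ell^2/6$.
\end{lem}

\begin{proof}
The hypotheses are invariant under $f\mapsto zf(\cdot/z)$, $z>0$. Optimizing over $z$ shows that it suffices to prove $\int(6f+w-2)\ge0$.

Put $p_0=\sqrt{(1-8f/3)_+}$. Define $\Theta(f,p)$, odd in $p$, by setting for $0\le p\le1$
\[
\Theta(f,p)=\begin{cases}
0,&p^2\le1-8f,\\
p(8f+p^2-1)/4,&1-8f\le p^2\le1-8f/3,\\
(p-p_0^3)/2,&p\ge p_0 .
\end{cases}
\]
This function is continuous, $\Theta(0,\cdot)=0$, and $0\le\partial_p\Theta\le1/2$. On each piece, with $p=f'$, consider
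\[
T:=6f+w-2+\frac{\dd}{\dd x}\Theta(f,f')=6f-2+p\,\partial_f\Theta+w(1-2\partial_p\Theta).
\]
We show that $T\ge0$. By symmetry assume $p\ge0$, and put $y=1-p^2$, so that $w\ge y/(4f)$.

In the first region $w\ge2$, so $T\ge0$. In the second,
\[
T=6f-2y+\frac w2(3y-8f)\ge\frac{3(4f-y)^2}{8f}\ge0 .
\]
In the third, $T=6f-2+2pp_0\ge6f-2+2p_0^2\ge2f/3$.

The function $\Theta(f,f')$ vanishes at both endpoints and has only upward jumps. The integrals of its derivative over the pieces therefore have a nonpositive sum, and the lemma follows.
\end{proof}

\emph{Lower bound.}
By \eqref{compare} we may use the field \eqref{tilde}. The prediction error can only decrease if we reveal $\theta$, $Z$ and $\mathcal W$. We also reveal $W_1$ and $W_2$ at $n_0+1$ equidistant points of $[0,a]$ and $[0,b]$, including the endpoints, where $n_0=\lceil N^{2/3}\rceil$.

Take two wires $[0,a]$ and $[0,b]$ of unit resistance per length. Solder $as$ to $bt$ for each $(s,t)\in\xi$, and join all revealed points to a ground node $o$. The reproducing kernel space of the conditional covariance of $(W_1,-W_2)$ consists of the functions on this network that vanish at $o$, with the Dirichlet norm. So the conditional variance $f(x)$ at a point of either wire is its effective resistance to $o$.

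The averages of $W_1$ and $W_2$ over their wires have conditional variances $O(n_0^{-2})=o(1/N)$. This bounds the integrated cross-covariance, and hence
\begin{equation}\label{lower}
\imspe(\xi)\ge2h(1-o(1))\Big(\frac1a\int_{\text{wire 1}}f+\frac1b\int_{\text{wire 2}}f-o(1/N)\Big).
\end{equation}

We check the hypotheses of Lemma \ref{calib}, using standard facts on networks (Lyons and Peres, 2016). The soldered and grounded points cut the wires into edges. Removing an edge of length $r$ leaves a connected network, because both ends of each wire are grounded. Seen from the two ends of the edge and from $o$, the remainder is equivalent to a star with arms $R_1,R_2,R_0\ge0$. At distance $x$ from the first end,
\[
f(x)=R_0+w\,(x+R_1)(r-x+R_2),\qquad w=(r+R_1+R_2)^{-1}.
\]
Thus $f''=-2w$, and $1-f'^2=4w(f-R_0)$ lies in $[0,4wf]$.

Moreover $f'(0+)=1-2wR_1$. If the first end is grounded, then $R_1=0$. Otherwise $wR_1$ is the share of a unit current from that node to $o$ which leaves through this edge. Two such shares at one node add up to at most $1$. So $f'$ has only upward jumps along each wire.

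Let $n_1$ and $n_2$ be the integrals of $w$ over the two wires. The number $1-rw$ is the effective resistance across an edge divided by $r$. By Foster's theorem these numbers add up to the number of nodes minus one. Hence $n_1+n_2=\sum rw$ is the cycle rank of the network. The grounded wires have cycle rank $2n_0$, and each soldering adds at most one. By Lemma \ref{calib}, the two integral terms in \eqref{lower} add up to at least
\[
\frac a{6n_1}+\frac b{6n_2}\ge\frac{(\sqrt a+\sqrt b)^2}{6(N+2n_0)} .
\]

\emph{Upper bound.}
Let $J$ be the least positive integer with $2^J\ge\sqrt h\,N$. The sparse grid (Smolyak, 1963) is the union of the grids with meshes $2^{-i}$ and $2^{-j}$, $i+j\le J$. It has $O(J2^J)=o(N)$ points. Use the other points to divide the sides $t=0$ and $s=0$ into $m_1$ and $m_2$ equal parts.

Write $Y(s,t)$ as $Y(s,0)+Y(0,t)-Y(0,0)$ plus a mixed difference. Interpolate $Y(s,0)$ and $Y(0,t)$ linearly. For the field \eqref{tilde} the mixed difference is $2h\sqrt{ab}\,\mathcal W$, and the sparse grid determines its terms with $i+j\le J$. The resulting predictor is unbiased, with integrated error
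\[
\frac\alpha{3m_1}+\frac\beta{3m_2}+O(h^2J2^{-J}).
\]
The last term is $O(h^{3/2}\ln N/N)=o(h/N)$. Without the sparse grid it is $O(h^2)$, which is $o(h/N)$ when $hN\to0$. Taking $m_1/m_2\to\sqrt{a/b}$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{entropy}}

For a connected graph with $N$ nodes and edge resistances $r_e>0$, let $L$ be the Laplacian with conductances $1/r_e$. By the matrix-tree theorem,
\begin{equation}\label{Psi}
\Psi:=\sum_{\text{spanning trees }T}\ \prod_{e\notin T}r_e=\frac1N\prod_er_e\prod_{j=1}^{N-1}\lambda_j(L),
\end{equation}
where $\lambda_1\le\dots\le\lambda_{N-1}$ are the nonzero eigenvalues.

Let $\mathcal T$ be the $4$-regular tree in which every node meets two red edges of resistance $a$ and two blue edges of resistance $b$. Its Laplacian $L_{\mathcal T}$ has spectrum bounded away from zero. For a node $o$ and $z\ge0$, put
\[
\varphi_z(a,b):=\ln(ab)+\langle\delta_o,\ln(L_{\mathcal T}+z)\,\delta_o\rangle .
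\]

\begin{lem}\label{treevalue}
$\varphi_0=\ln\Lambda$.
\end{lem}

\begin{proof}
Let $R_a$ be the resistance from $o$ to infinity after one red edge at $o$ is deleted, and define $R_b$ in the same way. The wired effective resistance across a red edge is $2aR_a/(a+2R_a)$. The functional $\langle\delta_o,\cdot\,\delta_o\rangle$ is a trace on the algebra generated by the red and blue Laplacians, so differentiation gives
\[
x:=a\,\partial_a\varphi_0=\frac a{a+2R_a},\qquad y:=b\,\partial_b\varphi_0=\frac b{b+2R_b}.
\]
By homogeneity $x+y=1$. The conductance from $o$ to infinity is
\[
\frac1{R_a}+\frac1{a+R_a}=\frac{4x}{a(1-x^2)},
\]
and it also equals the same expression in $b$ and $y$. Hence $a(1+x)/x^2=b(1+y)/y^2$.

This is the critical point equation of the strictly log-concave function in \eqref{Lambda}. So $\varphi_0$ and $\ln\Lambda$ have the same gradient. Finally, $\varphi_0(1,1)$ is the tree entropy of the $4$-regular tree, which equals $\ln(27/8)$ (McKay, 1983; Lyons, 2005).
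\end{proof}

\begin{lem}\label{trees}
Let $G$ be the union of a red and a blue Hamiltonian path on $N$ nodes, with arbitrary positive resistances whose means are $a$ and $b$. Then $\ln\Psi\le N\ln\Lambda(a,b)+o(N)$, uniformly in the paths and the resistances.
\end{lem}

\begin{proof}
Close the paths into cycles by edges of resistance $a$ and $b$. This multiplies $\Psi$ by at least $ab$, so it suffices to treat the resulting $4$-regular multigraph, again called $G$. Fix $z>0$, and let $\nabla$ be the oriented edge--node incidence matrix. The function
\[
F_G(r):=\ln\det(L+z)+\sum_e\ln r_e=N\ln z+\ln\det\big(\mathrm{diag}(r)+z^{-1}\nabla\nabla^\top\big)
\]
is concave in $r$, and $\ln\Psi\le F_G(r)-\ln(Nz)$ by \eqref{Psi}.

We compare $G$ with its covers, a device familiar from bounds on partition functions (e.g., Ruozzi, 2012). Write $L+z=S(I-P)$, where $S$ is the diagonal part. The matrix $P$ is nonnegative with row sums below one, and
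\[
\ln\det(L+z)=\ln\det S-\sum_{k\ge1}\frac{\tr P^k}k .
\]
Let $\widetilde G$ be an $M$-fold cover, with the lifted colours and resistances $\widetilde r$. Every closed walk in $\widetilde G$ is one of the $M$ lifts of a closed walk in $G$ of the same weight. So $\tr\widetilde P^k\le M\,\tr P^k$, and $MF_G(r)\le F_{\widetilde G}(\widetilde r)$.

Let $\bar r$ equal $a$ on red edges and $b$ on blue edges. By concavity,
\begin{equation}\label{tangent}
MF_G(r)\le F_{\widetilde G}(\bar r)+\sum_e(\widetilde r_e-\bar r_e)\,\partial_eF_{\widetilde G}(\bar r).
\end{equation}
Free groups are residually finite, so there are finite covers whose girth tends to infinity. Approximate $\ln(\cdot+z)$ and $(\cdot+z)^{-1}$ uniformly by polynomials on $[0,4/a+4/b]$. Along these covers we obtain $F_{\widetilde G}(\bar r)/(MN)\to\varphi_z$. We also obtain that $\partial_eF_{\widetilde G}(\bar r)$ converges, uniformly in $e$, to a number depending only on the colour of $e$.

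The differences $\widetilde r_e-\bar r_e$ sum to zero over each colour, and their absolute values sum to at most $2MN(a+b)$. So \eqref{tangent} gives $F_G(r)\le N\varphi_z$. Now let $N\to\infty$ and then $z\to0$, and apply Lemma \ref{treevalue}.
\end{proof}

\emph{Reduction to spanning trees.}
Write $\det'$ for the determinant of the covariance matrix of the contrasts $Y_i-Y_1$, $i\ge2$. Then $\det C=\det'C/M_\theta$, and $M_\theta\to1$ uniformly. By \eqref{compare}, replacing the sheet by \eqref{tilde} changes $\ln\det'$ by $o(N)$.

Join the design points by a red path in the order of their abscissae, and by a blue path in the order of their ordinates. Take as resistances the increments of $as$ and of $bt$. Suppose first that these are positive. The contrasts of $W_1(as)$ and $W_2(bt)$ then have covariance matrices $L_1^{-1}$ and $L_2^{-1}$, where $L_1$ and $L_2$ are the path Laplacians with the first row and column deleted. So the covariance matrix $\Sigma$ of $W_1(as)+W_2(bt)$ satisfies
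\begin{equation}\label{detPsi}
\det{}'\Sigma=\det(L_1^{-1}+L_2^{-1})=\frac{\det(L_1+L_2)}{\det L_1\det L_2}=\Psi .
\end{equation}
Note that $\Psi$ is homogeneous of degree $N-1$ in the resistances.

\emph{Upper bound.}
Take any design, break ties arbitrarily, and fix $\eta>0$. Enlarge the resistances so that each is at least $\eta/N$ and the two totals are $a+\eta$ and $b+\eta$. The variance of a contrast under one Brownian motion is the sum over its path of $r_e$ times a squared partial sum of the coefficients. On contrasts, the new matrix $\Sigma_\eta$ therefore dominates both $\Sigma$ and $\frac\eta{4N}I$.

Let $\Gamma$ be the covariance matrix of $\mathcal W$ on the design, and put $\zeta=8habN^2/\eta$. The function $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Using the ranks and variances of the $\mathcal W_{ij}$, we get
\[
\ln\frac{\det'(\Sigma_\eta+2hab\,\Gamma)}{\det'\Sigma_\eta}
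\le\ln\det\Big(I+\frac\zeta N\Gamma\Big)
\le\sum_{i,j\ge0}2^{i+j}\ln\big(1+\zeta4^{-i-j}\big).
\]
The last sum is $O(\sqrt\zeta\,\ln(2+\zeta))$, which is $o(N)$ because $h\ln^2N\to0$. Apply \eqref{detPsi} and Lemma \ref{trees} with all resistances multiplied by $N-1$. This gives, uniformly in $\xi$,
\[
\ln\det C\le(N-1)\ln\frac{2h\,\Lambda(a+\eta,b+\eta)}N+o(N).
\]
Now let $\eta\to0$.

\emph{Lower bound.}
Dropping $\mathcal W$ from \eqref{tilde} decreases $\det'$. For the Latin hypercube, multiply the resistances by $N-1$, so that they equal $a$ and $b$. It remains to show that $N^{-1}\ln\Psi\to\varphi_0(a,b)$ in probability.

Explore a ball of fixed radius around a uniformly chosen node, revealing values of $\pi$ and $\pi^{-1}$ as they are needed. Only boundedly many values are revealed. So with probability $1-O(1/N)$ the ball contains no cycle and no end of a path, and it then agrees with a ball of $\mathcal T$. By the method of moments, the empirical spectral distribution of $L$ converges in probability to the spectral measure of $L_{\mathcal T}$ at $o$.

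The Laplacian $L$ dominates that of the red path, so
\[
\frac4a\sin^2\frac{\pi j}{2N}\le\lambda_j(L)\le\frac4a+\frac4b .
\]
The logarithms of the nonzero eigenvalues are therefore uniformly integrable. Now \eqref{Psi} and Lemma \ref{treevalue} give $N^{-1}\ln\Psi\to\ln\Lambda(a,b)$ in probability. \hfill$\square$

\end{document}
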